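# Critical tolerances for the geodesic Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logarithmic barrier algorithm on a Riemannian manifold makes geodesic Newton steps, with exact line search, until the norm of the Newton vector falls below a tolerance $\tau$. We determine how large $\tau$ may be.

For one smooth constraint with positive definite Hessian, in dimension at least two, the critical value is $\sqrt2$. Here the objective is assumed smooth, free of critical points, and stationary along the boundary only at its global extrema. For the class of all $k$-self-concordant programs the critical value is $1/k$. Up to and including $1/k$, the worst error for an affine objective, $m$ constraints and barrier parameter $\mu$ is exactly $\mu\big(\sqrt m+(1-\sqrt{1-k\tau})/k\big)^2$. For each larger tolerance and each rate of reduction of $\mu$, there is a planar program on which the algorithm, started on the central path, converges to a non-optimal point.

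**Mathematics Subject Classification:** 90C51, 90C25, 53C22.
**Key words:** Riemannian convex programming, proximity parameter, self-concordant function, false convergence.

## 1 Preliminary Discussion

A barrier method has to decide when a point is close enough to the central path. Udrişte and Bercu [12] write the tolerance as $\tau=\frac1{\lambda k}$, where $k$ is the constant of self-concordance and $\lambda\ge1$. Their estimates have a pole at $\lambda=\frac{3+\sqrt5}2$, and their complexity bound requires $\lambda\ge2.9$.

For a general self-concordant barrier in Euclidean space, with a linear objective and $k=1$, the best error estimate known to us is that of Nesterov [9, Theorem 4.2.7]:

$$z^*-f(x)\le\mu\Big(m+\frac{(\tau+\sqrt m)\tau}{1-\tau}\Big),\qquad \tau<1 .$$

A tolerance above $1$ certifies nothing, since the norm of the Newton vector tends to $1$ at both ends of an interval. This does not tell us whether the algorithm ever reaches such misleading points, or whether it recovers from them.

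In Section 3 we replace Nesterov's estimate by the exact one, which has no pole, and extend the complexity analysis to all $\lambda\ge1$. In Section 4 we study programs with one smooth constraint having positive definite Hessian. Under the hypotheses on the objective stated there, the algorithm always recovers when $1<\tau<\sqrt2$, and it fails from open sets of starting points when $\tau>\sqrt2$. In Sections 5 and 6 we show that no $\lambda<1$ works for general programs, even if the starting point is exactly centered and $\mu$ is reduced arbitrarily slowly.

Hildebrand obtained exact bounds for a single Newton step [3], and noted that optimal control also gives outer approximations of the feasible set [4, Remark 3.5]. Section 3 is in the same spirit. False convergence is known for affine scaling methods [7], [8] and for infeasible interior point methods on nonconvex problems [13]. A sharp step size threshold for dual convergence in affine scaling is given in [2], and slow progress along a nearly circular boundary is studied in [11]. Our examples concern a feasible path-following method on convex programs.

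Hirai, Nieuwboer and Walter [5] observed that the usual proof of quadratic convergence needs a stronger form of self-concordance than the one in [12]. We do not use quadratic convergence.

## 2 The barrier algorithm in Riemannian convex programming

On a complete Riemannian manifold $(M,g)$ of dimension $n$ we study the program

$$(P)\qquad z^*=\max\{f(x)\mid a_i(x)\le0,\ i=1,\dots,m\}$$

under the following conditions:

1) the feasible set $\mathcal F$ is the closure of a nonempty bounded open set $\mathcal F^\circ$, any two points of which are joined by a geodesic in $\mathcal F^\circ$;

2) the functions $-f,a_i$ are continuous on $\mathcal F$, and smooth and convex on $\mathcal F^\circ$; all $a_i$ are negative on $\mathcal F^\circ$, and at each boundary point one of them vanishes;

3) there is $k\ge1$ such that, for every $\mu>0$, the function

$$\phi(x,\mu)=-\frac{f(x)}\mu+b(x),\qquad b=-\sum_{i=1}^m\ln(-a_i),$$

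has positive definite Hessian and is $k$-self-concordant in the following sense.

**Definition 1.** A convex function $\phi$ is *$k$-self-concordant* if $|\nabla^3\phi(X,X,X)|\le2k\,(\nabla^2\phi(X,X))^{3/2}$ for all tangent vectors $X$.

This is the normalization of [1], to which the estimates of [12] correspond. The inequality printed in [12, Definition 3] implies it.

The minimizer $x(\mu)$ of $\phi(\cdot,\mu)$ is the $\mu$-center. We write $N=-(\nabla^2\phi)^{-1}d\phi$ for the Newton vector and $\delta(x,\mu)=\|N\|_{\nabla^2\phi}$ for its norm, the *decrement*. A *Newton step* replaces $x$ by the minimizer of $\phi(\cdot,\mu)$ on the geodesic $\exp_x(tN)$, $t>0$, followed for as long as it stays in $\mathcal F^\circ$.

**Logarithmic barrier algorithm**

*Data:* $\tau>0$, $\theta\in(0,1)$, $\mu_0>0$, and $x_0\in\mathcal F^\circ$ with $\delta(x_0,\mu_0)\le\tau$.

*Step 1:* Start from $(x,\mu)=(x_0,\mu_0)$.

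*Step 2:* Replace $\mu$ by $\rho\mu$, where $\rho=1-\theta$.

*Step 3:* Make Newton steps as long as $\delta(x,\mu)\ge\tau$. Then return to Step 2.

We let the algorithm run forever, and denote by $(x_j,\mu_j)$ the pair reached after $j$ outer iterations. The next facts are standard; see [1], [6], [12].

**Lemma 2.** *1) $db(X)^2\le m\,\nabla^2b(X,X)$.*

*2) $z^*-f(x(\mu))\le m\mu$, and $f(x(\bar\mu))-f(x(\mu))\le m(\mu-\bar\mu)$ for $\bar\mu<\mu$.*

*3) A Newton step lowers $k^2\phi$ by at least $\omega(k\delta)$, where $\omega(t)=t-\ln(1+t)$.*

*Proof.* Part 1) is the Cauchy-Schwarz inequality. On a geodesic $[0,1]\to\mathcal F^\circ$ issuing from $x(\mu)$, convexity gives $a_i'(0)\le-a_i(0)$. Hence $f(1)-f(0)\le f'(0)=\mu b'(0)\le m\mu$. Differentiating $d\phi=0$ gives $\frac d{d\mu}f(x(\mu))=-\|db\|^2_{\nabla^2\phi}\ge-m$, which completes 2). For 3), parametrize the Newton geodesic so that $(k^2\phi)''(0)=1$, and integrate $(k^2\phi)''(t)\le(1-t)^{-2}$ twice, up to $t=k\delta/(1+k\delta)$. ∎

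## 3 The exact error near the central path

**Lemma 3.** *Let $F,B$ be smooth convex functions on $[0,T]$ such that $\varphi=F+B$ is $1$-self-concordant. Suppose that*

$$\varphi''(0)=1,\qquad -\varphi'(0)\le d\le1,\qquad\varphi'(T)=0,\qquad (B')^2\le R^2B'',$$

*where $R\ge1$. Then, with $r=1-\sqrt{1-d}$,*

$$-2Rr+r^2\le T\,B'(T)\le2Rr+r^2 .$$

*Proof.* Put $c=B'(T)$ and $\eta=1-d$. We may assume $c\ne0$, and we let $\iota$ be its sign. From $\varphi''(t)\ge(1+t)^{-2}$ we get

$$-\varphi'(t)\le\frac1{1+t}-\eta.\tag{1}$$

Take $v\in[0,d]$ such that $z=v+\eta>0$ and $c-v$ has the sign of $c$. Let $t$ be the first point at which $-\varphi'\le v$. By (1), $t\le\frac1z-1$.

On $[t,T]$ we have $c-v\le B'\le c$, because $0\le B''\le\varphi''$. There $(-1/B')'\ge R^{-2}$, so $T-t\le R^2\big(\frac1{c-v}-\frac1c\big)$. Therefore

$$|c|T\le|c|\Big(\frac1z-1\Big)+\frac{R^2v}{|c-v|}.\tag{2}$$

If $R\eta\le|c|\le R+\iota d$, we choose $v$ so that $|c|=Rz+\iota v$. Then $|c-v|=Rz$, and the right side of (2) equals

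$$2R+\iota(1+\eta)-(R+\iota)\Big(z+\frac\eta z\Big)\le2Rr+\iota r^2 .\tag{3}$$

If $|c|<R\eta$ we take $v=0$, and if $|c|>R+\iota d$ we take $v=d$. In both cases (2) gives $|c|T\le Rd$, which is the left side of (3) at $z=1$. ∎

**Lemma 4.** *If in addition $hF+B$ is $1$-self-concordant for all $h\in[0,1]$, then $E=\int_0^TtF''(t)\,dt<3$.*

*Proof.* Integration by parts and (1) give $\int_0^Tt\varphi''\,dt\le\ln(1+T)$. If $B''(0)\ge\frac1{49}$, then $B''(t)\ge(7+t)^{-2}$, and

$$E\le\ln(1+T)-\ln(1+T/7)+1<1+\ln7<3 .$$

Now let $B''(0)<\frac1{49}$, so that $B''(t)\le(7-t)^{-2}$ for $t<7$. We claim that $|\varphi'''|\le6\varphi''\sqrt{B''}$, an inequality of the compatibility type used in [10]. It is clear where $\varphi''\le9B''$. Elsewhere we use $h\varphi=(hF+B)-(1-h)B$ with $h=3B''/F''$, which gives $h|\varphi'''|\le18(B'')^{3/2}$. If $B''=0$, we let $h\to0$ instead.

The claim implies $\varphi''(t)\ge(1-t/7)^6$ for $t<7$. The integral of this lower bound over $[0,7]$ is $1$. Hence $T\le7$ and $E\le\ln8<3$. ∎

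**Theorem 5.** *Let $\delta(x,\mu)\le\frac1{\lambda k}$ with $\lambda\ge1$, and put $r=1-\sqrt{1-1/\lambda}$. Let $e=0$ if $\nabla^2f=0$, and $e=3$ otherwise. Then*

$$\Big(\sqrt m-\frac rk\Big)^2-m\le\frac{f(x(\mu))-f(x)}\mu\le\Big(\sqrt m+\frac rk\Big)^2-m+\frac e{k^2},$$

$$z^*-f(x)\le\mu\Big[\Big(\sqrt m+\frac rk\Big)^2+\frac e{k^2}\Big].\tag{4}$$

*Proof.* Assume $x\ne x(\mu)$. Restrict $F=-k^2f/\mu$ and $B=k^2b$ to a geodesic from $x$ to $x(\mu)$, parametrized so that $\varphi''(0)=1$. Lemmas 3 and 4 apply with $d=1/\lambda$ and $R=k\sqrt m$. Since $F'(T)=-B'(T)$,

$$\frac{k^2}\mu\big(f(x(\mu))-f(x)\big)=F(0)-F(T)=TB'(T)+E,\qquad0\le E\le e .$$

This gives the first assertion, and (4) follows from Lemma 2. ∎

**Theorem 6.** *For all $m$, $k\ge1$ and $\lambda\ge1$, the constant $(\sqrt m+r/k)^2$ in (4) is the best possible for affine objectives, even on $M=\mathbf R$.*

*Proof.* By continuity we may assume $\lambda>1$. Put $R=k\sqrt m$, $z=1-r$, $t_1=\frac1z-1$ and $t_2=t_1+\frac Rz$. On $(-1,t_2)$ let

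$$w(t)=\min\Big\{1+t,\frac{t_2-t}R\Big\},\qquad B'(t)=\begin{cases}(R+1)z-\frac1{1+t},&t\le t_1,\\[2pt] \frac{R^2}{t_2-t},&t\ge t_1.\end{cases}$$

Then $B''=w^{-2}$, $|w'|\le1$ and $-1<B'w\le R$, and $B$ tends to infinity at both ends. Thus the functions $a_1=\dots=a_m=-\exp(-B/R^2)$ are convex, and $b=B/k^2$.

Take $f(t)=\mu ct/k^2$, where $c=B'(0)+1/\lambda=z(R+r)$. Then

$$\delta(0,\mu)=\frac1{\lambda k},\qquad z^*-f(0)=\frac{\mu ct_2}{k^2}=\frac{\mu(R+r)^2}{k^2}.$$

To obtain smooth data, replace $w$ near $t_1$ by a smaller smooth concave function, and integrate $B''=w^{-2}$ from the right. This lowers $B'$ by an arbitrarily small amount and preserves $|w'|\le1$ and $-1<B'w\le R$. We again take $c=B'(0)+1/\lambda$. ∎

**Corollary 7.** *Let $\tau=\frac1{\lambda k}$, $\lambda\ge1$, and $0<\varepsilon<m\mu_0$. Then $z^*-f(x_p)\le\varepsilon$ for $p=\big\lceil\frac1\theta\ln\frac{7m\mu_0}\varepsilon\big\rceil$. If $f$ is affine or $m\ge3$, the number $7$ may be replaced by $4$, as in [12]. The total number of Newton steps is at most*

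$$\frac1{\omega(1/\lambda)}\Big[k^2\psi(x_0,\mu_0)+\frac{p\,\theta}{1-\theta}\big(\theta k^2m+2k\sqrt m+4\big)\Big],$$

*where $\psi(x,\mu)=\phi(x,\mu)-\phi(x(\mu),\mu)$.*

*Proof.* The statements about $p$ follow from (4). For $\bar\mu=\rho\mu$ we have

$$\psi(x,\bar\mu)\le\psi(x,\mu)+\Big(\frac1{\bar\mu}-\frac1\mu\Big)\big(f(x(\bar\mu))-f(x)\big).$$

By Lemma 2 and Theorem 5, Step 2 therefore raises $k^2\psi$ by at most $\frac\theta{1-\theta}(\theta k^2m+2k\sqrt m+4)$. Each Newton step lowers it by at least $\omega(1/\lambda)$, and $\psi\ge0$. ∎

## 4 Programs with one smooth constraint

In this section $n\ge2$ and $m=1$. We assume that $f$ and $a=a_1$ are smooth on a neighborhood of $\mathcal F$, and that on $\mathcal F$ the Hessian $A=\nabla^2a$ is positive definite and $df\ne0$. With $s=-a$,

$$-d\phi=\frac{ds}s+\frac{df}\mu,\qquad\nabla^2\phi=\frac{ds\otimes ds}{s^2}+H,\qquad H=\frac As-\frac{\nabla^2f}\mu .\tag{5}$$

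Near $\partial\mathcal F$ we have $ds\ne0$. There we denote by $G(x)$ the $A$-norm of the restriction of $df$ to $\ker ds$, and we put $q=sG^2/\mu^2$.

The function $G$ is Lipschitz, and its zeros on $\partial\mathcal F$ are the critical points of $f|_{\partial\mathcal F}$. Not all boundary points are critical. Otherwise $f$ would be constant on the sphere $\partial\mathcal F$ and would have a critical point inside.

**Lemma 8.** *Consider a sequence of pairs $(x,\mu)$ with $\mu\to0$ and $s(x)/\mu\to0$.*

*1) We have $\delta(x,\mu)^2=(1+o(1))(1+q)$.*

*2) If $\delta(x,\mu)\to d\in(1,\infty)$, then the Newton step from $x$ has length $O(\sqrt{s(x)})$, and its end point $x^+$ satisfies*

$$\delta(x^+,\mu)^2\to\sqrt2\,d .$$

*3) If $\delta(x,\mu)$ is bounded and $x$ is the end point of a Newton step from $x^-$ for the parameter $\mu$, then $s(x^-)=O(s(x))$ and $\delta(x^-,\mu)$ is bounded.*

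*Proof.* 1) Choose an $A$-orthonormal basis $E_1,\dots,E_{n-1}$ of $\ker ds$ with $df(E_1)=G$ and $df(E_i)=0$ for $i>1$. Let $E_0$ be $A$-orthogonal to these vectors, with $ds(E_0)=1$. All these vectors are bounded. In the basis $sE_0,\sqrt sE_1,\dots,\sqrt sE_{n-1}$, formula (5) gives

$$\nabla^2\phi=I+o(1),\qquad-d\phi=(1+o(1),\sqrt q,0,\dots,0).$$

2) Now $q\to\bar q=d^2-1>0$. The last formulas give $|N|_g=O(\sqrt s)$ and

$$\frac{ds(N)}s\to1,\qquad\frac{A(N,N)}s\to\bar q,\qquad\frac{df(N)}\mu\to\bar q .$$

By Taylor's formula along $\gamma(t)=\exp_x(tN)$,

$$\frac{s(\gamma(t))}{s(x)}\to1+t-\frac{\bar qt^2}2,\qquad\phi(\gamma(t),\mu)-\phi(x,\mu)\to-\bar qt-\ln\Big(1+t-\frac{\bar qt^2}2\Big),$$

locally uniformly where the logarithm is defined. The last function is strictly convex, with its minimum at $\bar qt=\sqrt{2(1+\bar q)}$. By convexity, the step lengths chosen by the line search converge to this $t$.

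Also $G(x^+)/G(x)\to1$, because $\sqrt s/G=s/(\mu\sqrt q)\to0$. Hence

$$1+q(x^+)\to1+\bar q\Big(1+t-\frac{\bar qt^2}2\Big)=\sqrt{2(1+\bar q)}=\sqrt2\,d,$$

and we apply 1) at $x^+$.

3) Let $X$ be tangent at $x$ to the geodesic of the step, with $|X|_g^2=s(x)$. The line search gives $d\phi(X)=0$, so

$$\frac{|ds(X)|}s=\frac{|df(X)|}\mu\le C\,\frac s\mu\cdot\frac{|ds(X)|}s+C\sqrt q .$$

Since $q$ is bounded by 1), we obtain $ds(X)=O(s)$. As $A$ is positive definite, there is $c>0$ such that

$$s(\exp_xtX)\le s(x)(1+C|t|-ct^2)$$

as long as the geodesic stays in $\mathcal F$. Therefore $x^-=\exp_xtX$ with $t=O(1)$. It follows that $s(x^-)=O(s)$ and $G(x^-)\le G+O(\sqrt s)$. Thus $q(x^-)=O(q+s^2/\mu^2)$ is bounded, and we apply 1) at $x^-$. ∎

The map $d\mapsto(\sqrt2\,d)^{1/2}$ has the attracting fixed point $\sqrt2$. An inner loop moving along the boundary is therefore interrupted if $\tau>\sqrt2$, and continues if $\tau<\sqrt2$.

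**Theorem 9.** *Under the hypotheses of this section, let $\theta\in(0,1)$ be arbitrary.*

*1) If $1<\tau<\sqrt2$, then for all starting data every accumulation point of $(x_j)$ is a critical point of $f|_{\partial\mathcal F}$. If each of these critical points is a global maximum or minimum of $f$ on $\mathcal F$, then $z^*-f(x_j)=O(\mu_j)$.*

*2) Let $\tau>\sqrt2$ and let $p\in\partial\mathcal F$ be non-critical. There is a neighborhood $U$ of $p$ such that, for all sufficiently small $\mu_0$, every run starting in $U$ converges to a non-optimal point. The admissible starting points in $U$ contain a nonempty open set.*

*Proof.* 1) We first show that $s(x_j)\ge c\mu_j$ for some $c>0$. If not, the ratio $s(x_j)/\mu_j$ tends to zero along the indices at which it reaches a new minimum. This ratio increases in an outer iteration without Newton steps. So at these indices $x_j$ is the end point of a Newton step, from a point whose decrement is at least $\tau$.

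By Lemma 8, 3), a subsequence of these decrements converges to some $d\ge\tau$. By Lemma 8, 2), $\delta(x_j,\mu_j)^2\to\sqrt2\,d>\tau^2$ along this subsequence. This contradicts $\delta(x_j,\mu_j)<\tau$.

Consequently $0\le H\le(C/\mu)g$ at $(x_j,\mu_j)$. By (5), the Newton equation can be written

$$df+u\,ds=\mu H(N,\cdot),\qquad u=\frac\mu s\Big(1-\frac{ds(N)}s\Big).$$

Since $H(N,N)\le\tau^2$ and $|ds(N)|\le\tau s$, we find

$$|df+u\,ds|_g=O(\sqrt\mu),\qquad|u|s\le(1+\tau)\mu.\tag{6}$$

As $df\ne0$, the numbers $|u|$ are eventually bounded away from zero. Hence $s(x_j)=O(\mu_j)$, and the first assertion follows from (6). In particular, infinitely many Newton steps are made.

Next let $z_*=\min_{\mathcal F}f$ and $W=(z_*-f)/\mu+b-\min b$. Neither $W$ nor $\mu W$ increases in Step 2, and each Newton step lowers $W$ by a fixed amount. Thus $\mu W$ becomes negative and stays below a negative constant. Since $z_*-f\le\mu W$, no accumulation point is a minimum of $f$.

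Under the additional hypothesis, all accumulation points are therefore maxima. At a maximum, $df$ is a negative multiple of $ds$, so $u\ge c'>0$ for large $j$. Then $f+us$ is uniformly strongly concave, and (6) gives

$$z^*\le\max_{\mathcal F}(f+us)\le f(x_j)+us(x_j)+C\,|df+u\,ds|_g^2=f(x_j)+O(\mu_j).$$

2) Fix a closed ball around $p$ on which $G\ge c>0$. Testing the decrement on $E_1$ gives $\delta^2\ge G^2/(\mu^2/s+C\mu)$. So in this ball a bounded decrement implies $s=O(\mu^2)$, and Lemma 8 applies. Arguing by subsequences, we find $r<1$ such that the following holds in the ball for all small $\mu$:

- if $\delta(x,\mu)\le\tau$, then $\delta(x,\rho\mu)\le2\tau/\rho$;
- if $\tau\le\delta(x,\mu)\le2\tau/\rho$, then the Newton step has length $O(\mu)$ and multiplies $\delta$ by at most $r$.

Indeed, any $r$ between $(\sqrt2/\tau)^{1/2}$ and $1$ will do. Thus each outer iteration contains a bounded number of steps, and their total length over the whole run is $O(\sum\mu_j)=O(\mu_0)$.

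Let $U$ be the concentric ball of half the radius. For small $\mu_0$, a run starting in $U$ stays in the larger ball and converges. Its limit is a boundary point with $G>0$, which is not optimal. Finally, all points of $U\cap\mathcal F^\circ$ with $s/\mu_0^2$ small enough are admissible, by Lemma 8, 1). ∎

The additional hypothesis in 1) holds for every nonzero linear objective on $\mathbf R^n$. It also holds for the problem of projecting an exterior point $p$ on a geodesic ball of a Hadamard manifold, with $f=-\operatorname{dist}(\cdot,p)^2$. The critical value $\sqrt2$ depends neither on the metric nor on $k$. We leave the case $\tau=\sqrt2$ open.

## 5 False convergence with long steps

With several constraints, the algorithm can fail for every $\tau>1$. From now on $M=\mathbf R^2$, with coordinates $x,y$.

Fix $\tau>1$ and $\bar\theta\in(0,1)$, and put $\bar\rho=1-\bar\theta$ and $\gamma=\min\{\bar\rho/32,(\tau-1)/4\}$. For $\theta\le\bar\theta$ consider

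$$(Q)\qquad\max\{\gamma y-\nu x\mid y\ge\beta x^2,\ x\ge0,\ y\le\nu\},\qquad\beta=\frac D{\theta^2},\quad\frac{\bar\rho}{10}\le D\le4,$$

where each linear constraint is listed $\nu$ times. Here $m=2\nu+1$ and $k=1$, and the optimum is $(0,\nu)$. In the coordinates $x$ and $s=y-\beta x^2$,

$$d\phi=V\,dx+\Big(p-\frac1s\Big)ds,\qquad p=\frac\nu{\nu-y}-\frac\gamma\mu,\qquad V=\frac\nu\mu-\frac\nu x+2\beta xp,$$

$$\nabla^2\phi=\Big(\frac\nu{x^2}+\frac{2\beta}s\Big)dx^2+\frac{ds^2}{s^2}+\frac\nu{(\nu-y)^2}(ds+2\beta x\,dx)^2 .$$

The symbols $O$ and $o$ will refer to $L=\nu\theta^2\to\infty$, uniformly in $\theta$, $D$ and $\mu\le1$. We call a point *$\mu$-regular* if

$$x\le2\mu,\qquad|V|\le\frac{L^{1/4}}{\theta\mu},\qquad\frac{D\mu^2}3\le s\le\frac{96\mu^2}{\bar\rho^2}.\tag{7}$$

**Lemma 10.** *Let $(x,y)$ be $\mu$-regular, and let $(x^+,y^+)$ result from it by a Newton step for $\bar\mu=\rho\mu$.*

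*1) The decrement at $(x,y)$ equals $|1-(1-\gamma/\mu)s|+o(1)$ for $\mu$, and tends to infinity for $\bar\mu$.*

*2) Put*

$$\hat s=s+\rho s\big(1-(1-\gamma/\bar\mu)s\big)-D\mu^2 .$$

*If $\max\{\hat s,s^+\}\ge D\bar\mu^2/3$, then $s^+=\hat s+o(\mu^2)$, and $(x^+,y^+)$ satisfies the first two conditions in (7) for $\bar\mu$.*

*Proof.* From (7) we get $y/\nu=O(1/L)$ and $p=1-\gamma/\mu+o(1)$. The formula for $V$ then gives $x=(1+o(1))\mu$.

In the coframe $\sqrt\nu\,dx/x$, $ds/s$, the Hessian is $I+O(1/L)$, and $d\phi$ has components $Vx/\sqrt\nu$ and $ps-1$. For $\mu$, the first component is $o(1)$. Passing to $\bar\mu$ adds $\frac\theta{\rho\mu}(\nu-2\beta\gamma x)$ to $V$, so that $V=(1+o(1))\frac{\nu\theta}{\rho\mu}$ and the first component becomes $(1+o(1))\sqrt L/\rho$. This proves 1), and shows that the Newton vector satisfies

$$\dot x=-(1+o(1))\frac{\theta\mu}\rho,\qquad\dot s=s\big(1-(1-\gamma/\bar\mu)s+o(1)\big).$$

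Along the Newton line, $x(t)=x+t\dot x$ and $s(t)=s+t\dot s-\beta t^2\dot x^2$. In particular $s(\rho)=\hat s+o(\mu^2)$. Feasibility forces $t=O(1)$. For such $t$ we have $s'(t)=O(\mu^2)$ and $y'(t)=O(\mu^2/\theta)$, and the term $2\beta xp$ of $V$ varies by $O(1/\theta)$. Hence

$$V(t)=(1+o(1))\frac{\nu\theta}{\rho\mu}-\frac{\nu t|\dot x|}{x\,x(t)}.$$

At every feasible $t$ with $s(t)\ge D\bar\mu^2/4$ we have $\frac{d\phi}{dt}=V(t)\dot x+O(1)$, and therefore

$$\frac{x(t)}\mu\cdot\frac{d\phi}{dt}=\frac L{\rho^2}\Big(\frac t\rho-1+o(1)\Big).\tag{8}$$

If $s^+\ge D\bar\mu^2/3$, then (8) holds at the minimizer. If $\hat s\ge D\bar\mu^2/3$, then (8) holds on a neighborhood of $t=\rho$ of fixed size. In both cases the minimizer is $t=\rho+o(1)$. This gives $s^+=\hat s+o(\mu^2)$ and $x^+=(1+o(1))\bar\mu$. At the minimizer $V\dot x=O(1)$, so $V=O(1/(\theta\mu))$. ∎

**Theorem 11.** *There is $L_0=L_0(\tau,\bar\theta)$ with the following property. If $\theta\le\bar\theta$ and $\nu\theta^2\ge L_0$, then for some $D$ the algorithm applied to $(Q)$, started at the exact center for $\mu_0=1$, converges to the non-optimal point $(0,0)$.*

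*Proof.* We use a shooting argument in $D$. Starting from the center, make exactly one Newton step after each reduction of $\mu$. The resulting points $(x_j,y_j)$ depend continuously on $D$. Put $\sigma_j=s_j/(D\mu_j^2)$, and let $J$ be the first index with $\mu_J\le\frac18$. We call $j$ *low* if $\sigma_j<\frac13$, and *high* if $j\ge J$ and $\sigma_j>4$.

We claim that, before the first low or high index, all points are regular and $s_j\le\frac32$. At the center $V=0$ and $ps=1$, whence $x_0<1$ and $1-o(1)\le s_0\le\frac{32}{31}$. For $j<J$ we have $\gamma/\mu_{j+1}\le\frac14$. If $j+1$ is not low, Lemma 10 gives

$$s_{j+1}\le(1-\rho)s_j+\rho\Big(2s_j-\frac34s_j^2\Big)+o(1)\le\frac32-\frac\rho6+o(1)<\frac32\le\frac{96\mu_{j+1}^2}{\bar\rho^2}.$$

For $j\ge J$ that is not high, $s_j\le16\mu_j^2\le\frac14$. The claim follows by induction.

At these points $-2\gamma\le(1-\gamma/\mu_j)s_j\le\frac32$. By Lemma 10, the decrement is at most $1+2\gamma+o(1)<\tau$ for $\mu_j$, and exceeds $\tau$ for $\mu_{j+1}$. So the points are exactly those produced by the algorithm.

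Consider the two borderline cases at such a point.

- If $\sigma_j=\frac13$, then $\hat s\le D\mu_j^2\big(\frac{2+2\gamma}3-1\big)$. By Lemma 10, the index $j+1$ must be low.
- If $j\ge J$ and $\sigma_j=4$, then $\hat s\ge(3+3\rho)D\mu_j^2$, and $j+1$ is high.

Let $I_-$ and $I_+$ be the sets of $D$ for which the first low or high index exists and is low, respectively high. They are disjoint. If $D\in I_-$, then $\sigma_j<4$ at all earlier indices $j\ge J$, by the second borderline case. If $D\in I_+$, then $\sigma_j>\frac13$ at all earlier indices, by the first. Thus both sets are open in $[\bar\rho/10,4]$.

For $D=4$ the index $0$ is low. For $D=\bar\rho/10$ and $s_j\in[\frac12,\frac32]$ we have $\hat s\ge\frac12+\frac\rho4-D$. Hence $s_j\ge\frac12$ and $\sigma_j\ge5$ for all $j\le J$, and $J$ is high.

By connectedness, some $D$ lies in neither set. For this $D$ all points are regular, so $(x_j,y_j)\to(0,0)$. ∎

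## 6 False convergence with short steps

Theorem 11 needs $\theta\ge C/\sqrt m$. To treat arbitrarily small $\theta$ with a fixed $m$, we let the iterates follow a parabola, and interrupt the inner loop by walls that they meet at a small angle. The model function is

$$\Phi(\xi,\zeta)=-\xi-\ln\Sigma,\qquad\Sigma=\zeta-\frac{\xi^2}2 .$$

At $(0,q)$, the function $\nu\Phi$ has Newton vector $(q,q)$ and decrement $\sqrt{\nu(1+q)}$. The Newton step ends at

$$\xi=\sqrt{2(1+q)},\qquad\Sigma=\sqrt{2(1+q)}-1 .\tag{9}$$

Fix a smooth convex function $\chi\ge0$ on $(0,\infty)$ with $\chi'(t)=-1/t$ for $t\le1$ and $\chi(t)=0$ for $t\ge2$. For $\alpha,\kappa>0$ put

$$\ell=\zeta-q-\xi-\alpha(\xi-1),\qquad\phi_u=\nu\Phi+\chi(\ell/\kappa)-u\xi .$$

**Lemma 12.** *There are absolute constants $K>0$ and $\tau_0>1$ such that for each $\tau\in(1,\tau_0)$ some $\kappa>0$ has the following property. For all sufficiently large $\nu$, all $q\in[\frac12,2]$ and all $K'\in[K,K+2]$, one can choose $\alpha\in(2\kappa,\frac1{10})$ so that 1) and 2) hold. Here $P_0=(0,q)$, the points $P_1,P_2$ are its Newton iterates for $\phi_0$, and $P_3$ is the Newton iterate of $P_2$ for $\phi_{K'}$.*

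*1) The decrement of $\phi_0$ exceeds $\tau$ at $P_0$ and $P_1$. At $P_2$, the decrement of $\phi_u$ is less than $\tau$ for $0\le u<K'$, and equals $\tau$ for $u=K'$.*

*2) Along the three segments $\xi$ increases and $1\le d\zeta/d\xi\le2$. At $P_3$ we have $\ell>2\kappa$, $\frac32\le\xi\le3$ and $0.6\le\Sigma\le1.6$.*

*Proof.* Let $\alpha$ range over a compact interval of small positive numbers, all greater than $2\kappa$, and let $\nu\to\infty$. The constants implied by $O$ and $\asymp$ below are absolute. Only the required size of $\nu$ depends on the interval and on $\kappa$.

We use the affine coordinates $(\xi,\ell)$, in which $\Phi_\ell=-1/\Sigma$. On the line $\ell=0$, the function $\Phi$ has its minimum at $\xi_*=\sqrt{2(1+q)}+O(\alpha)$. Near the segment $1\le\xi\le\xi_*$ of this line, $\Sigma\asymp1$ and $\Phi_{\xi\xi}\asymp1$. At points there with $v=\nu\ell$ bounded, the Newton equations of $\phi_u$ are

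$$\Phi_{\xi\xi}\dot\xi+\Phi_{\xi\ell}\dot\ell=\frac u\nu-\Phi_\xi,\qquad(1+o(1))\frac{\dot\ell}\ell=1+v\Big(\frac1\Sigma-\Phi_{\xi\ell}\dot\xi\Big).\tag{10}$$

*First step.* Since $\ell(P_0)=\alpha>2\kappa$, this step follows the line $\zeta=q+\xi$, on which $\ell=\alpha(1-\xi)$. Along this line, the derivative of $\Phi$ is at most $-1$ for $0\le\xi\le1$, and equals $-1$ at $\xi=1$. Near $\xi=1$ the wall term has derivative $1/(1-\xi)$. So at $P_1$ we have $1-\xi=(1+o(1))/\nu$ and $v=\alpha+o(1)$. At $P_0$ and $P_1$ the decrement is at least of order $\sqrt\nu$.

*Second step.* By (10), at $P_1$ we have $\dot\xi\asymp1$ and $\dot\ell/\ell=1+O(\alpha)$. Along this step $\phi_0/\nu$ converges to the restriction of $\Phi$ to $\ell=0$. Hence at $P_2$ we have $\xi=\xi_*+o(1)$ and $v\asymp\alpha$. The optimality condition of the line search is $\nu\Phi_\xi\dot\xi=(1/\ell+\nu/\Sigma)\dot\ell$, which gives $\nu\Phi_\xi(P_2)=O(1)$.

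*The decrement at $P_2$.* For bounded $u$, equations (10) at $P_2$ give

$$\nu\dot\xi=\frac{u+O(1)}{\Phi_{\xi\xi}},\qquad\frac{\dot\ell}\ell=1+\frac v\Sigma+o(1),\qquad\delta(u)=1+\frac v\Sigma+o(1).$$

The function $\delta(u)^2$ is a convex quadratic with derivative $2\dot\xi$. So if $K$ is a large absolute constant, then $\delta(0)<\delta(K')$, and $\nu\dot\xi\asymp1$ at $u=K'$. By convexity, $\delta(u)<\delta(K')$ on $[0,K')$.

Moreover $\alpha/C\le\delta(K')-1\le C\alpha$ for an absolute constant $C$. We take $\big[\frac{\tau-1}{2C},\,2C(\tau-1)\big]$ as the interval for $\alpha$. By continuity, $\delta(K')=\tau$ for some $\alpha$ in it. This proves 1).

*Third step.* Its slope is $\dot\ell/\dot\xi\asymp\alpha$. Along it the wall term is $o(\nu)$, so $\phi_{K'}/\nu-\Phi\to0$ uniformly. As a function of $\xi$ on this ray, $\Phi$ has a negative initial derivative of order $\alpha$, and its second derivative is of order $1$ near $P_2$. Hence at $P_3$ we have $\xi-\xi_*\asymp\alpha$ and $\ell\asymp\alpha^2$.

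We choose $\kappa$ as a small absolute multiple of $(\tau-1)^2$, so that $\ell(P_3)>2\kappa$. The point $P_3$ is within $O(\alpha)$ of the point (9). So 2) holds if $\tau_0$ is close enough to $1$. ∎

**Theorem 13.** *For every $\tau>1$ there are $m_0$ and $\theta_0>0$ with the following property. For all $m\ge m_0$ and $\theta\le\theta_0$ there is a planar program $(P)$ with $m$ constraints, a linear objective and $k=1$, on which the algorithm, started at an exact center, converges to a non-optimal point.*

*Proof.* We first work with a tolerance $\tau_1\in(1,\min\{\tau,\tau_0\})$ and the corresponding $\kappa$. The constants are chosen in this order: $\nu$ large, $\eta$ small, $\theta_0$ small. Let $f=x$, $S=y-x^2/2$ and

$$b=\Lambda x-\nu\ln S+\nu\chi(4-y)+\chi(x+2+\eta)+\sum_{j\ge1}\chi(\ell_j/\kappa),\qquad\Lambda=1+2\nu+\frac1\eta,$$

where the affine functions $\ell_j$ will be chosen below. The set $\mathcal F^\circ$ is where all arguments of $\ln$ and $\chi$ are positive. The linear part of $\phi$ is $-Tx$, with $T=1/\mu-\Lambda$.

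*The beginning of the run.* We disregard the sum over $j$ for the moment. The point $(-2,3)$ is the center for $\mu_0=1$, that is, for $T_0=-2\nu-1/\eta$. For $T>T_0$ its Newton direction is $(1,-1)$, and its decrement is $(T-T_0)/\sqrt{3\nu+\eta^{-2}}$. So the first Newton step is made at a value $T_1\ge(\tau_1-1)/\eta-2\nu$. Thus $h_1=\nu/T_1\to0$ as $\eta\to0$, uniformly in $\theta$.

This step ends within $O(h_1)$ of the point $Z=(\sqrt3-1,\,2-\sqrt3)$, where the line $y=1-x$ meets the parabola. Near $Z$ we have $\phi=-Tx-\nu\ln S$. At a point with abscissa $\bar x$, the substitution

$$x=\bar x+h\xi,\qquad y=\frac{\bar x^2}2+h\bar x\xi+h^2\zeta,\qquad h=\frac\nu T,\tag{11}$$

turns $\phi$ into $\nu\Phi$ plus a constant, and the point into $(0,q)$ with $q=S/h^2$. Initially $q=O(1/h_1)$. By (9), the inner loop reaches $q\in[\frac12,2]$ after $O(\ln(1/h_1))$ steps, each of length $O(\sqrt{h_1})$.

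*The walls.* Step 2 raises $T$ by $\frac\theta{1-\theta}(T+\Lambda)$. We choose $\theta_0$ so that this is at most $T/\nu$ whenever $T\ge1$. Then every value $T\ge T_1$ is followed by a later value $T(1+K'/\nu)$ with $K'\in[K,K+2]$.

Suppose that the inner loop is at a point with abscissa $\bar x_j$, scale $h_j$ and $q\in[\frac12,2]$. Let $\ell_j$ be the wall given by Lemma 12 for this $K'$, in the coordinates (11). The algorithm moves to $P_1$ and $P_2$, and leaves the inner loop. It then reduces $\mu$ until $u=K'$, and moves to $P_3$. At $P_3$ the new value of $q$ is $(1+K'/\nu)^2\Sigma\in[\frac12,2]$. We call this the $j$-th cycle, and repeat the construction indefinitely.

By Lemma 12,

$$\tfrac32h_j\le\bar x_{j+1}-\bar x_j\le3h_j,\qquad0.99\,h_j\le h_{j+1}\le\frac{h_j}{1+K/\nu}.\tag{12}$$

Hence, for small $\eta$, the path stays near $Z$ after its first step, and converges.

The walls do not interfere with each other. Indeed, $x$ increases along the whole path. The segments and the wall of the $j$-th cycle have slopes $dy/dx$ in $[\bar x_j+h_j,\ \bar x_j+2h_j]$. By (12) these intervals are disjoint and increasing, and the segments before the first cycle have smaller slopes. So $\ell_j$ decreases along the path before the $j$-th cycle, and increases after it.

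Since $\ell_j>2\kappa$ at both ends of its cycle, the term $\chi(\ell_j/\kappa)$ vanishes near the rest of the path. By convexity it changes no other line search. Thus the constructed path is the run of the algorithm for the complete function $b$.

All walls pass near $Z$ and have slopes near $\sqrt3-1$. So $(2,3)$ is feasible, and the limit of the run is not optimal.

*The conditions on the program.* In the coordinates of the $j$-th cycle, the set $\{S>0,\ \ell_j<2\kappa\}$ is uniformly bounded and lies in $|\xi|<4$. By (12), each point belongs to at most six of these sets. They accumulate only at the limit of the run, which lies on the parabola. Therefore $\mathcal F^\circ$ is open, bounded and convex, and $b$ is smooth, convex and tends to infinity at the boundary.

The Hessian of $-\nu\ln S$ equals $\nu(d\Sigma^2/\Sigma^2+d\xi^2/\Sigma)$. Hence, on the $j$-th set, $d\ell_j$ has norm $O(\nu^{-1/2})$ with respect to $\nabla^2b$. The same holds for $dx$ and $dy$ on all of $\mathcal F^\circ$. At each point, $\chi$ either coincides with $-\ln$ up to a constant, or has bounded derivatives of orders one to three. Summing the terms, we obtain

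$$|\nabla^3b(X,X,X)|\le2(1+C\nu^{-1/2})\,\nabla^2b(X,X)^{3/2},\qquad db(X)^2\le m_1\nabla^2b(X,X).$$

Here $C$ depends only on $\kappa$, and $m_1$ only on $\kappa,\nu,\Lambda$. Neither depends on $\theta$.

Finally, multiply $f$ and $b$ by $w=(\tau/\tau_1)^2$. This preserves the Newton steps and multiplies all decrements by $\tau/\tau_1$. It also makes $\phi$ $1$-self-concordant, provided that $1+C\nu^{-1/2}\le\tau/\tau_1$. For $m\ge m_0=\lceil wm_1\rceil$, the functions $a_1=\dots=a_m=-\exp(-wb/m)$ are convex on $\mathcal F^\circ$, and their logarithmic barrier is $wb$. ∎

**Corollary 14.** *Let $0<\lambda<1$, $k\ge1$ and $\bar\theta<1$. For all sufficiently large $m$ and every $\theta\in(0,\bar\theta]$, there is a planar $k$-self-concordant program with $m$ constraints and a linear objective on which the algorithm with $\tau=\frac1{\lambda k}$, started at an exact center, converges to a non-optimal point. In particular, the range $\lambda\ge1$ in Corollary 7 cannot be enlarged.*

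*Proof.* Let $k=1$. We use Theorem 13 for $\theta\le\theta_0$, and Theorem 11 with $\nu=\lceil L_0/\theta_0^2\rceil$ for $\theta_0<\theta\le\bar\theta$. Constant constraints $-1\le0$ are added if necessary. For general $k$, replace $f$ by $f/k^2$ and $a_i$ by $-(-a_i)^{1/k^2}$. This divides $\phi$ by $k^2$ and all decrements by $k$. ∎

These programs depend on $\theta$, and the constraints in Theorem 13 are smooth only in the interior, as [12] allows. We do not know the critical tolerance for very short steps when there are several constraints, all smooth up to the boundary.
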